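# Online Paging with a Vanishing Regret: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits online paging with several predictors of the page arrival times. Emek, Kutten, and Shi proved that if one predictor errs in a sublinear number of rounds, then a randomized online algorithm attains a vanishing regret against the offline optimum, under both full information and bandit access. Nearly all of their proof goes into showing that with a single predictor, an algorithm called Sim has regret at most $6\eta+5k$. Here $k$ is the cache size, and $\eta$ counts the wrong predictions that take part in an inversion.

We prove the bound $\eta+k$, for the same algorithm and the same error measure, by one exchange argument on intervals. The proof uses no potential function and no case analysis of hits and misses. The theorems for multiple predictors follow at full strength from the same two online learning results as in the original paper.

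## 1 Introduction

A cache helps a processor only if it holds the right data, so its performance depends on the choice of what to evict. The *paging* problem [ST85] models this choice with $n$ pages and a cache that holds $k<n$ of them. A request $\sigma_t\in[n]$ arrives in each round $t\in[T]$. If $\sigma_t$ is absent from the cache, then the algorithm suffers a *miss*, evicts one page, and loads $\sigma_t$. Otherwise the cache does not change. We write $\mathrm{cost}(\mathtt{Alg})$ for the expected number of misses of an algorithm $\mathtt{Alg}$.

**NAT and the FitF Algorithm.** Extend the sequence by $\sigma_{T+i}=i$ for $i\in[n]$. The *next arrival time (NAT)* of round $t\in[T]$ is
$$A_t=\min\{t'>t:\sigma_{t'}=\sigma_t\}.$$
The offline algorithm FitF evicts the cached page whose next request comes last. It is optimal [Bel66], and its cost is denoted by $\mathtt{OPT}$.

**Regret.** The *regret* of $\mathtt{Alg}$ is $\mathrm{cost}(\mathtt{Alg})-\mathtt{OPT}$. It is *vanishing* if it is $o(T)$. In general this cannot be achieved without information about the future (see [EKS21]).

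### 1.1 Machine Learned Predictions

We work in the model of Emek, Kutten, and Shi [EKS21]. The algorithm knows $T$ and is advised by $M$ predictors of unknown quality. The requests and predictions are fixed independently of its random choices.

**Explicit Predictors.** An explicit predictor announces a guess $\pi\in[n]^T$ for the whole request sequence at the outset. Its error is the number of rounds with $\pi_t\ne\sigma_t$, and $\eta_e^{\min}$ is the least error among the $M$ predictors.

**NAT Predictors.** A NAT predictor $j$ issues in round $t$ a guess $a_t^j\in(t,T+n]$ for $A_t$. Its error $\eta^j$ is the refined measure of [EKS21], recalled in Section 2, which never exceeds the number of wrong guesses. Let $\eta^{\min}=\min_j\eta^j$.

**Access Models.** With *full information* access, the algorithm sees all of $a_t^1,\dots,a_t^M$ in round $t$. With *bandit* access, it sees one of them, of its own choosing. In both models, the eviction of round $t$ precedes the predictions of that round.

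### 1.2 Our Contribution

Our contribution is a short proof of the central bound of [EKS21], which concerns their single-predictor algorithm Sim.

**Theorem 1.1.** *Given a NAT predictor with error $\eta$, Sim has regret at most $\eta+k$.*

The idea is to give every prediction a *lifetime*, which ends when its page is requested or when Sim stops trusting it. Apart from $\eta+k$ exceptions, each eviction of Sim removes a cached page whose lifetime ends last. The exchange argument of interval scheduling shows that there are at most $\mathtt{OPT}$ such evictions.

The main result of [EKS21], that $\eta^{\min}=o(T)$ suffices for a vanishing regret, then takes the following form.

**Theorem 1.2.** *With full information access to $M$ NAT predictors, some randomized online algorithm has regret at most $\eta^{\min}+k+O(\sqrt{Tk\log M})$.*

**Corollary 1.3.** *With $M$ explicit predictors, some randomized online algorithm has regret at most $2\eta_e^{\min}+k+O(\sqrt{Tk\log M})$.*

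**Theorem 1.4.** *With bandit access to $M$ NAT predictors, some randomized online algorithm has regret at most $\eta^{\min}+O\big((kM)^{1/3}T^{2/3}\big)$.*

The bandit bound stated in [EKS21] is $O(\eta^{\min}+kM^{1/2}T^{2/3})$. The better dependence on $k$ and $M$ here comes only from tuning the epoch length.

### 1.3 Related Work and Discussion

Paging with NAT predictions was introduced by Lykouris and Vassilvitskii [LV18] and developed by Rohatgi [Roh20] and Wei [Wei20], with guarantees in terms of the $L_1$ error. Bansal et al. [BCKPV22] give a simple potential function proof of the optimality of FitF. They also obtain bounds in terms of *surprises*, that is, arrivals of a page when another page was expected earlier. These bounds do not imply Theorem 1.1, since a single wrong prediction can contribute $\Omega(T)$ to either measure.

The analysis of Sim in [EKS21] tracks the distance between the caches of Sim and FitF. It reduces the regret to a count of "troublemaker" rounds and charges these through a labeling procedure. It takes more than twenty lemmas, none of which is used here.

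The closest work is that of Skachkov, Ponomaryov, Dorn, and Demin [SPDD26, Lemma 3.1], the shortest earlier proof of a bound of this kind that we know. Their *corrector* evicts a page whose predicted time has been reached, if there is one, and otherwise a page with the largest prediction. They bound its regret by the number of wrong predictions, already with coefficient one. Building on [Wei20], their proof maintains a perfect matching between the two caches and a potential on its pairs. The change in potential is checked in cases, according to which algorithms miss, whether the victim is overdue, and how the removed pages are matched.

That lemma concerns the unrefined error measure, and the corrector can have linear regret when $\eta=0$ (see Section 2). Our proof covers the refined measure and dispenses with the matching, the potential, and the cases. It consults the offline algorithm only once, to obtain an initial placement of tokens. For the corrector, it becomes shorter still (Remark 3.4).

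Several ingredients are borrowed. Viewing caching as the packing of intervals between requests is standard (see, e.g., [FS15]). The exchange step is the classical one behind the rule "discard the interval that ends last" [FN95, CL95]. Lazily following a simulated cache is also standard (see, e.g., [Wei20]). The algorithm Sim, the division into epochs, and the use of [AB09] and [BB00] are due to [EKS21]. What we add is the observation that the exchange applies to Sim once the intervals are cut down to lifetimes. We also shorten the bandit reduction by starting every epoch from a fixed virtual cache.

### 1.4 Paper's Organization

Section 2 defines the error measure, and Section 3 proves Theorem 1.1. Section 4 derives Theorems 1.4 and 1.2. Corollary 1.3 is proved in the appendix.

## 2 Measurements of Prediction Errors

Fix a NAT predictor and omit its index. Two rounds $u,r$ form an *inverted pair* if $A_u<A_r$ and $a_u\ge a_r$. A round $t$ is *bad* if $a_t\ne A_t$ and $t$ belongs to some inverted pair. All other rounds are *good*. The error $\eta$ is the number of bad rounds.

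Thus a good prediction may be wrong, but it is exact whenever it takes part in an inversion.

This refinement matters. Let $k=2$ and $n=3$, let $T$ be a multiple of $3$, and take $\sigma=1,2,3,1,2,3,\dots$ with initial cache $\{1,2\}$ and $a_t=t+2$. Since $A_t=t+3$, there are no inverted pairs and $\eta=0$. Yet the corrector always evicts the page requested next. It misses $T-2$ times, whereas $\mathtt{OPT}\le T/2$.

## 3 Single NAT Predictor

The prediction $a_r$ is *pending* in round $t$ if $r<t<A_r$, that is, if it is the latest prediction for a page other than $\sigma_t$. In round $t$, Sim performs two steps.

1. **Revocation.** If $\sigma_t$ was last requested in round $u$ (so $A_u=t$) and $a_u$ has not been revoked, then *revoke* every pending prediction $a_r$ with $a_r\le\min\{t,a_u\}$.
2. **Eviction.** On a miss, evict a cached page that has not been requested so far. If there is none, evict one whose pending prediction is revoked. If there is none of these either, evict one whose pending prediction is largest.

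Ties are broken arbitrarily, and neither step uses $a_t$. This is exactly the algorithm of [EKS21], where "not requested so far" and "revoked" are encoded by the large values $Z+1$ and $Z$.

### 3.1 Definitions and Notations for Analysis

For use in Section 4, we analyze Sim on an arbitrary interval of rounds $W\subseteq[T]$. Sim starts $W$ with an arbitrary cache and disregards all earlier requests and predictions. The NATs, the good and bad rounds, and the run of FitF still refer to the whole input. Let $\mathtt{OPT}_W$ be the number of misses of FitF in $W$, and let $\eta_W$ be the number of bad rounds in $W$. All rounds considered in this section lie in $W$.

An algorithm *drops* round $r$ if it evicts $\sigma_r$ while $a_r$ is pending. The page then stays out of the cache until its next request, so an algorithm drops each round at most once.

The *lifetime* of round $r$ is
$$J_r=\{t\in W:\ r<t<A_r,\ \text{and $a_r$ is not revoked in round $t$ or earlier}\}.$$
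It is a possibly empty interval of rounds.

**Lemma 3.1.** *Let $g$ be a good round.*

1. *The prediction $a_g$ is never revoked.*
2. *If $a_r\le a_g$ and $J_r$ meets $J_g$, then $J_r$ ends no later than $J_g$.*

*Proof.* (1) If $a_g$ is revoked in round $A_u$, then $a_g\le A_u<A_g$ and $a_g\le a_u$. So $a_g$ is wrong and $u,g$ form an inverted pair, which makes $g$ bad.

(2) Suppose that $J_r$ ends later. By (1), $J_g=W\cap(g,A_g)$, so the interval $J_r$ contains $A_g$. Then $A_g<A_r$, so $g,r$ form an inverted pair. As $g$ is good, we get $a_r\le a_g=A_g$. Since $a_g$ is unrevoked, $a_r$ is revoked in round $A_g$, contradicting $A_g\in J_r$. ∎

### 3.2 Tokens for Good Rounds

**Lemma 3.2.** *Sim drops at most $\mathtt{OPT}_W$ good rounds.*

*Proof.* Put a token on every round that FitF drops during $W$. This uses at most $\mathtt{OPT}_W$ tokens, and every $t\in W$ satisfies
$$\big|\{r:\ t\in J_r\text{ and $r$ has no token}\}\big|\le k-1. \tag{$*$}$$
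Indeed, the pages $\sigma_r$ of these rounds are distinct and differ from $\sigma_t$, and FitF holds all of them together with $\sigma_t$ at the end of round $t$.

Suppose that Sim drops the good rounds $g_1,\dots,g_m$ at times $t_1<\dots<t_m$. We process $i=1,\dots,m$ in order and maintain the following invariant: after step $i$, the rounds $g_1,\dots,g_i$ have tokens and $(*)$ holds for all $t\ge t_i$.

Consider step $i$. By Lemma 3.1(1), the page evicted at time $t_i$ has an unrevoked prediction. By the eviction rule, all $k$ pages in the cache of Sim therefore have unrevoked pending predictions, and $a_{g_i}$ is the largest of them. Let $K$ be the set of the $k$ rounds in which these predictions were made. Then $g_i\in K$, and $t_i\in J_r$ for all $r\in K$. None of $g_1,\dots,g_{i-1}$ is in $K$, because they have already been dropped.

By $(*)$ at $t_i$, some $r\in K$ has a token. If $g_i$ has no token, move this one to $g_i$. By Lemma 3.1(2), every $t\ge t_i$ that lies in $J_r$ also lies in $J_{g_i}$, so the move preserves $(*)$ for all $t\ge t_i$. This establishes the invariant.

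In the end, the $m$ distinct rounds $g_1,\dots,g_m$ all have tokens. Hence $m\le\mathtt{OPT}_W$. ∎

**Theorem 3.3.** *From any initial cache, Sim suffers at most $\mathtt{OPT}_W+\eta_W+k$ misses on $W$.*

*Proof.* Every miss causes one eviction. At most $\mathtt{OPT}_W$ evictions drop a good round, and at most $\eta_W$ drop a bad round. Any other eviction removes a page of the initial cache before its first request in $W$, and this happens at most $k$ times. ∎

Taking $W=[T]$ proves Theorem 1.1.

**Remark 3.4.** If one only wants the unrefined measure, call $r$ good when $a_r=A_r$, and revoke a pending $a_r$ as soon as $a_r\le t$. This is the corrector of [SPDD26], with unrequested pages evicted first. Now $J_r=W\cap(r,\min\{a_r,A_r\})$, so Lemma 3.1 is immediate and only the token argument remains.

## 4 Multiple NAT Predictors

Let $\mathtt{Sim}^j$ denote Sim with predictor $j$, breaking ties by page number.

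### 4.1 Bandit Access Model

In the multiarmed bandit problem, losses $F_\upsilon(j)\in[0,1]$ are fixed in advance for all steps $\upsilon\in[\Upsilon]$ and arms $j\in[M]$. In step $\upsilon$, the learner picks an arm $j_\upsilon$ and then observes only $F_\upsilon(j_\upsilon)$.

**Theorem 4.1 ([AB09]).** *There is a randomized learner, INF, that guarantees*
$$\mathbb E\sum_{\upsilon}F_\upsilon(j_\upsilon)\le\min_j\sum_\upsilon F_\upsilon(j)+O(\sqrt{M\Upsilon}).$$

Split $[T]$ into $\Upsilon=\lceil T/\tau\rceil$ epochs of $\tau$ consecutive rounds, the last possibly shorter. Define $\tau F_\upsilon(j)$ to be the number of misses of $\mathtt{Sim}^j$ on epoch $\upsilon$ when it starts afresh from the cache $\{1,\dots,k\}$. These losses lie in $[0,1]$ and depend on the input alone.

In epoch $\upsilon$, the paging algorithm obtains $j_\upsilon$ from INF and queries only that predictor. It simulates the run just described on a *virtual* cache, and reports $F_\upsilon(j_\upsilon)$ to INF when the epoch ends.

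Each request is served in the virtual cache first. On a real miss, the algorithm evicts a page that is absent from the virtual cache. Such a page exists because both caches have size $k$ and only the virtual one holds the requested page.

**Lemma 4.2.** *There are at most $\tau F_\upsilon(j_\upsilon)+k$ real misses in epoch $\upsilon$.*

*Proof.* Every real miss is on a page that is then in the virtual cache, and the real cache keeps this page for as long as it stays there. So each stay of a page in the virtual cache accounts for at most one real miss. The epoch has $k$ initial stays and one more for each virtual miss. ∎

*Proof of Theorem 1.4.* Assume that $kM\le T$, since otherwise $(kM)^{1/3}T^{2/3}>T$ and the claim is trivial. Summing Theorem 3.3 over the epochs gives, for every $j$,
$$\tau\sum_\upsilon F_\upsilon(j)\le\mathtt{OPT}+\eta^j+k\Upsilon .$$
By Lemma 4.2 and Theorem 4.1, the regret is therefore at most
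$$\eta^{\min}+2k\Upsilon+O(\tau\sqrt{M\Upsilon}).$$
Let $x=(k^2T/M)^{1/3}$, which lies in $[1,T]$, and take $\tau=\lceil x\rceil$. Then $\tau\le2x$ and $\Upsilon\le 2T/x$, so the last two terms are both $O\big((kM)^{1/3}T^{2/3}\big)$. ∎

### 4.2 Full Information Access Model

Here all of $\mathtt{Sim}^1,\dots,\mathtt{Sim}^M$ can be simulated online, so the general combiner of Blum and Burch applies.

**Theorem 4.3 ([BB00]).** *Let $0<\epsilon<1/4$. Any $M$ online paging algorithms with a common initial cache can be combined into one randomized online algorithm whose expected cost on every input is at most*
$$(1+2\epsilon)L+\Big(\frac1\epsilon+\frac76\Big)k\ln M,$$
*where $L$ is the least of their costs on that input.*

*Proof of Theorem 1.2.* For $M=1$, use Theorem 1.1. Otherwise let $\epsilon=\sqrt{k\ln M/T}$. If $\epsilon\ge1/4$, then every algorithm has regret at most $T\le4\sqrt{Tk\ln M}$. If $\epsilon<1/4$, combine $\mathtt{Sim}^1,\dots,\mathtt{Sim}^M$ by Theorem 4.3. Since $L\le T$, the expected cost is at most $L+4\sqrt{Tk\ln M}$. Finally, $L\le\mathtt{OPT}+\eta^{\min}+k$ by Theorem 1.1. ∎

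## Appendix A: Explicit Predictors

The following conversion is that of [EKS21]. We include the argument for completeness.

*Proof of Corollary 1.3.* Extend an explicit prediction $\pi$ by $\pi_{T+i}=i$ for $i\in[n]$, and set $a_t=\min\{t'>t:\pi_{t'}=\sigma_t\}$.

Suppose that $a_t\ne A_t$, and let $u=\min\{a_t,A_t\}$. Exactly one of $\sigma_u$ and $\pi_u$ equals $\sigma_t$, so $u\le T$ and $\pi$ errs in round $u$. Moreover, $t$ is the last request before $u$ for one of the two pages $\sigma_u,\pi_u$. Each error of $\pi$ thus accounts for at most two wrong NAT predictions. Hence $\eta^{\min}\le2\eta_e^{\min}$, and Theorem 1.2 completes the proof. ∎
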